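# The Return on Block Multipliers in Gaussian Recurrent and Equilibrium Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block multipliers interpolate between diagonal semidefinite certificates and a reference with $2^m$ vertex constraints for $m$ neurons. A recent study measured this hierarchy on random systems with at most eight neurons, and left open whether larger or better chosen blocks close the gap. We settle this, up to absolute constants, for networks with an $m\times m$ i.i.d. Gaussian weight matrix as $m\to\infty$. Diagonal multipliers certify stability up to slope $1/\sqrt2$, and the reference is better by a factor bounded away from one. For every fixed $\delta\in(0,1]$, blocks of $\delta m$ neurons close a fraction $\Theta(\delta^{4/5})$ of this gap with quadratic storage, and $\Theta(\delta^{2/3})$ with fixed-point certificates. A contiguous partition attains these rates. They cannot be exceeded even by using every valid quadratic constraint on every set of $\delta m$ neurons at once. Hence sublinear blocks close a vanishing fraction of the gap, and at linear size block selection is worth at most a constant factor. The same exponents govern the gain from a full-dimensional input to all activations, for slope bounds in $(1/2,1/\sqrt2)$.

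## 1 Introduction

Semidefinite certificates such as LipSDP (Fazlyab et al., 2019) and the LBEN condition (Revay et al., 2020) attach one scalar multiplier to each neuron. Anonymous (2026) call the resulting loss, relative to the best certificate of the same type, the *price of diagonal multipliers*. To reduce it they introduce a hierarchy in which a block of $b$ neurons costs $2^b$ linear matrix inequalities (LMIs).

Their experiment E1 finds that diagonal multipliers lose more often as random systems grow, while pair blocks recover the loss less often. They ask whether larger blocks reverse this trend. They also list block selection and dynamic multipliers as possible improvements.

We determine how much larger and better chosen blocks return on one of the two ensembles of E1: the iteration $x^+=W\phi(x)$ with Gaussian $W$. The return is a power of $b/m$, and the exponent depends on the type of certificate.

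Table 1: Results for Gaussian weights, with $\delta$ fixed and $m\to\infty$.

| object | established result | restriction |
|---|---|---|
| Diagonal level | slope threshold $1/\sqrt2$; price in $[1+c,\sqrt2+o(1)]$ | $c>0$ is not computed |
| Blocks, quadratic storage | close $\Theta(\delta^{4/5})$ of the gap | stability, or gain with identity input and output maps |
| Blocks, fixed-point relation | close $\Theta(\delta^{2/3})$ of the gap | uniqueness, or the same gain |
| Lur'e–Postnikov terms, dynamic multipliers | add $O(\delta^{2/3})$ to the threshold | each constraint involves at most $\delta m$ neurons |

**Contributions and significance.**

- *A lower bound for every choice of blocks* (§4, §6). One dual witness satisfies all valid constraints on all sets of $\delta m$ neurons. The bound therefore covers overlapping and weight-dependent blocks, with no logarithmic loss.
- *Matching certificates* (§4). Any fixed partition into blocks of proportional size attains the same order. With a single block, this shows that the price persists as the network grows.
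- *Two exponents* (§5). The exponent $2/3$ comes from the edge of the semicircle law. The exponent $4/5$ arises because a storage certificate becomes critical at all frequencies simultaneously.
- *A limit for richer certificates* (§7). Integral terms and multipliers with arbitrary finite memory do not move the limiting threshold if each involves $o(m)$ neurons.

## 2 Related work

**Vertex conditions and multipliers.** Vertex LMIs and full-block multipliers are classical (Boyd et al., 1994; Scherer, 2001). The matrix cube theorem (Ben-Tal & Nemirovski, 2002) bounds the worst-case loss from treating interval parameters one at a time. Anonymous (2026) prove that their hierarchy is sound and monotone, and that its top storage level reaches the vertex value under strict quadratic stability. These results give no rate in the block size.

**Random matrices.** The constant $\sqrt2$ is the limiting numerical radius of a Ginibre matrix (Collins et al., 2014). Clenet et al. (2022) use the corresponding identity multiplier for random Lotka–Volterra systems, so Theorem 1(i) below is essentially known. Bao & Cipolloni (2025) show, for complex matrices, that the top eigenvalue of the Hermitian part of $e^{i\theta}W$ decorrelates at angular scale $m^{-1/6}$. Lemma 3 is a counterpart for spectral subspaces of proportional dimension.

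**Lower bounds for relaxations.** Building a dual witness from a spectral edge is an idea of Montanari & Sen (2016), for the Sherrington–Kirkpatrick model. Kunisky & Bandeira (2021) and Ghosh et al. (2020) extend that lower bound to sums of squares of degree four and of small polynomial degree. Bandeira et al. (2020) give evidence that beating the spectral bound takes nearly exponential time. Semidefinite relaxations with exact local constraints are studied by Raghavendra & Steurer (2009). Here the witness must also be stationary for the dynamics, and we obtain matching rates at linear block size.

**Tools.** We use the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024), Euclidean sections of $\ell_1$ (Figiel et al., 1977), and Rantzer's (1996) decomposition of a dual solution into frequencies.

## 3 Preliminaries and problem statement

**Notation.** We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A subscript $S$ restricts to the neurons in $S$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. "Whp" means with probability tending to one as $m\to\infty$, all other parameters being fixed.

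**Two kinds of networks.** Let $W\in\mathbb R^{m\times m}$ have independent $N(0,1/m)$ entries, and let $\phi$ act coordinatewise with slopes in $[0,\mu]$. The recurrent network is $x_{k+1}=W\phi(x_k)+w_k$. The equilibrium network is $x=W\phi(x)+w$. Both have output $\phi(x)$.

From now on $x,f,w$ denote increments of the state, activation and input. Thus $f=Kx$ for some $K$ in the box $\mathfrak B=\{\operatorname{diag}(k):0\le k_j\le\mu\}$. Equivalently, $f_j(x_j-f_j/\mu)\ge0$ for all $j$.

**Multipliers.** A quadratic form $\Pi(f,x)$ is *valid* if $\Pi(Kx,x)\ge0$ for all $x$ and all $K\in\mathfrak B$. We compare three cones of valid forms.

- $\Pi_{\rm diag}$ consists of the nonnegative combinations of the forms $f_j(x_j-f_j/\mu)$.
- For a partition $\mathcal P$, the cone $\Pi(\mathcal P)$ consists of sums over $S\in\mathcal P$ of forms in $(f_S,x_S)$ that are concave in $f_S$ and nonnegative when $f=Kx$ for a vertex $K$. This is the hierarchy of Anonymous (2026).
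- $\Pi_b$ consists of all sums of valid forms that each involve at most $b$ neurons. No concavity is required, and the sets may overlap.

**Certificates.** A *storage certificate* for the gain $\gamma$ is a matrix $P\succeq0$ and a multiplier $\Pi$ with

$$|Wf+w|_P^2-|x|_P^2+|f|^2-\gamma^2|w|^2+\Pi(f,x)\le0\quad\text{for all }x,f,w.\tag{1}$$

A *static certificate* is a multiplier with

$$|f|^2-\gamma^2|w|^2+\Pi(f,Wf+w)\le0\quad\text{for all }f,w.\tag{2}$$

A certificate is *strict* if its form is negative definite. Setting $\gamma=\infty$ means deleting $w$. Strict certificates then prove stability in (1) and uniqueness of the fixed point in (2); the term $|f|^2$ only fixes the scale.

**Problem statement.** For a cone of multipliers, let $\bar\mu$ be the supremum of the slope bounds with a strict certificate at $\gamma=\infty$. For fixed $\mu$, the certified gain is the infimum of the feasible $\gamma$. As in Anonymous (2026), the *reference* is the vertex test for storage certificates and the one-block level for static certificates. The vertex test imposes (1), without $\Pi$, only for $f=Kx$ at the vertices $K$.

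Both reference values lie between those of the one-block cone and $\Pi_m$ (App. A). We ask how much of the gap between the diagonal and reference values is closed by blocks of a given size.

## 4 The block-size law

Throughout,

$$a=\tfrac45\ \text{ for storage certificates},\qquad a=\tfrac23\ \text{ for static certificates}.$$

**Theorem 1 (Block-size law).** *There are absolute constants $c,C>0$ with the following property. Fix $\delta\in(0,1]$, $\mu>0$ and $\gamma\in[1,\infty]$, and put $\lambda=1/\mu-1/\gamma$. For each $m$, let $\mathcal P$ be a deterministic partition whose blocks all have at least $\delta m$ neurons. For either type of certificate, whp:*

*(i) (Diagonal level) If $\lambda>\sqrt2$, then $\Pi_{\rm diag}$ gives a strict certificate.*

*(ii) (Fixed blocks) If $\lambda\ge\sqrt2-c\delta^a$, then $\Pi(\mathcal P)$ gives a strict certificate.*

*(iii) (All blocks) If $\lambda<\max\{1,\sqrt2-C\delta^a\}$, then $\Pi_{\delta m}$ gives no certificate, strict or not.*

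*Proof idea.* At $\lambda=\sqrt2-\varepsilon$, every dual witness lies close to a random subspace of dimension about $\varepsilon^{1/a}m$. At a vertex, the vectors $f$ and $x-f/\mu$ have disjoint supports. A block much larger than the subspace detects that two such vectors cannot both lie near it. A much smaller block sees almost isotropic second moments, which vertex pairs can reproduce. The transition therefore occurs at $\delta\asymp\varepsilon^{1/a}$. Part (iii) is proved in App. C, and parts (i) and (ii) in App. D. □

### 4.1 Prices and the fraction of the gap

Let $\mathcal P_\delta$ be the partition into $\lceil2/\delta\rceil$ contiguous blocks of nearly equal size. For large $m$, these sizes lie between $\delta m/4$ and $\delta m$.

**Corollary 2 (Prices).** *Fix $\delta\in(0,1]$ and a type of certificate. Let $\mathcal F$ be $\Pi(\mathcal P_\delta)$ or $\Pi_{\delta m}$. Whp:*

*(i) (Slope threshold) $\bar\mu_{\rm diag}=1/\sqrt2+o(1)$, and*

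$$1+c\le\frac{\bar\mu_{\rm ref}}{\bar\mu_{\rm diag}}\le\sqrt2+o(1),\qquad \frac{\bar\mu_{\mathcal F}-\bar\mu_{\rm diag}}{\bar\mu_{\rm ref}-\bar\mu_{\rm diag}}\asymp\delta^a.$$

*(ii) (Gain) For fixed $\mu\in(1/2,1/\sqrt2)$, we have $\gamma_{\rm diag}=\mu/(1-\sqrt2\mu)+o(1)$, and*

$$\frac{\gamma_{\rm diag}}{\gamma_{\rm ref}}-1\asymp\gamma_{\rm diag},\qquad \frac{\gamma_{\rm diag}}{\gamma_{\mathcal F}}-1\asymp\delta^a\gamma_{\rm diag}.$$

*(iii) (Sublinear blocks) If $1\le b=o(m)$, the threshold and gains in (i) and (ii) have the same limits for $\Pi_b$ as for $\Pi_{\rm diag}$.*

*Proof.* Feasibility is preserved by decreasing $\mu$ or increasing $\gamma$. By Theorem 1, both $1/\bar\mu_{\mathcal F}$ and $1/\mu-1/\gamma_{\mathcal F}$ lie whp in

$$\big[\max\{1,\sqrt2-C\delta^a\}-o(1),\ \sqrt2-c(\delta/4)^a\big].$$

The assumed range of $\mu$ keeps the gains being tested in $(1,\infty)$. The reference satisfies the same bounds with $\delta=1$. For $\Pi_{\rm diag}$ and for $b=o(m)$, both quantities tend to $\sqrt2$, by Theorem 1(i) and by Theorem 1(iii) with $\delta$ arbitrarily small. Subtracting these estimates gives the claims. □

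## 5 Where the exponents come from

The frequency-domain test for the identity multiplier involves the Hermitian matrices

$$D_\theta=2I-\frac{e^{i\theta}W+e^{-i\theta}W^\top}{\sqrt2}.$$

Each has the limiting spectral law $d\nu(t)=\frac1{2\pi}\sqrt{t(4-t)}\,dt$ on $[0,4]$. Its eigenvectors with eigenvalue below $\kappa$ therefore span about $\kappa^{3/2}m$ dimensions. A static certificate involves only $\theta=0$, which gives $1/a=3/2$.

A storage certificate involves every $\theta$. The next lemma shows that these subspaces change on the angular scale $\kappa^{1/4}$. There are effectively $\kappa^{-1/4}$ of them, and together they occupy about $\kappa^{5/4}m$ dimensions.

**Lemma 3 (Edge subspaces).**

*(i) (Separation) Let $0<\kappa\le1$, $1\le n\le\kappa^{-1/4}$ and $\theta_j=2\pi j/n$. Let $h:\mathbb R\to[0,1]$ be continuous and vanish on $[\kappa,\infty)$. Then whp $\big\|\sum_{j=0}^{n-1}h(D_{\theta_j})^2\big\|\le2$.*

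*(ii) (Covering) Let $0<\eta<1$, let $L\ge1$ be an integer, and put $\kappa=(\eta L)^{-2}$ and $\chi(t)=\min\{1,(t/\kappa-1)_+\}$. For each fixed $\psi$, whp*

$$\chi(D_\psi)^2\preceq2L^2D_\theta+19\eta^2I\qquad\text{for all }\theta\text{ with }|\theta-\psi|\le\eta/\sqrt L.$$

The proof is in App. B.

## 6 Why block selection changes only the constant

A union bound over all sets of $\delta m$ neurons would replace $\delta$ by $\delta\log(e/\delta)$ in Theorem 1(iii). To avoid this loss we allow each block of the witness a bounded number of small eigenvalues, and show that they do no harm.

Consider vectors $y=(y_j)_{j\in S}$ with $y_j=(f_j,v_j)\in\mathbb R^2$. Call $y$ *complementary* if $f_jv_j=0$ for every $j$. For a second-moment matrix $Z$, let $Z_T$ be its principal submatrix on the neurons in $T$, and $Z_{jj}$ its $2\times2$ block at neuron $j$. We write $\langle\Pi,Z\rangle$ for the trace pairing with a quadratic form.

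**Lemma 4 (Realization).** *Let $m$ exceed an absolute constant and let $|S|\le m$. Suppose that $Z\succ0$, that every $Z_{jj}$ is diagonal, and that*

*(R1) $\|Z_T-I\|\le0.1$ whenever $|T|\le\sqrt m$;*

*(R2) $Z^{-1}\preceq\frac43I+M$ for some $M\succeq0$ with $\operatorname{tr}M\le m^{1/4}$.*

*Then $\langle\Pi,Z\rangle\ge0$ for every quadratic form $\Pi$ that is nonnegative on complementary vectors.*

*Proof idea.* Doubling one randomly chosen entry of $y_j$ and deleting the other makes $y$ complementary and adds mean-zero noise. A discrepancy argument correlates these choices so that the noise nearly avoids the directions in which $Z$ is small (App. C.1). □

## 7 Stability: certificates beyond quadratic storage

Write $u_k=(f_k,x_k)$. A *$b$-local window certificate* consists of an integer $r\ge1$, a number $\varepsilon>0$, a quadratic form $q$, and quadratic forms $\Pi_S$ in $(u_{0,S},\dots,u_{r,S})$ with $|S|\le b$. We require that each $\Pi_S$ be nonnegative on the constant windows $u_k=(Kx,x)$, $K\in\mathfrak B$, and that

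$$q(u_1,\dots,u_r)-q(u_0,\dots,u_{r-1})+\sum_S\Pi_S\le-\varepsilon|x_0|^2$$

whenever $x_{k+1}=Wf_k$ for $0\le k<r$.

This definition includes Zames–Falb multipliers with finite impulse response. It also includes the Lur'e–Postnikov test of Anonymous (2026, App. C.3) applied to each neuron, since their bound on the integral increment vanishes on constant windows.

**Proposition 5 (Arbitrary memory; stability only).** *Fix $\delta\in(0,1]$ and $\mu$ with $1/\mu<\max\{1,\sqrt2-C\delta^{2/3}\}$. Whp there is no $\delta m$-local window certificate of any length.*

*Proof.* Substitute $u_k=(f,Wf)$ for all $k$. The two $q$ terms cancel. Restricted to constant windows, $\sum_S\Pi_S$ is a multiplier $\Pi\in\Pi_{\delta m}$, and $\Pi(f,Wf)\le-\varepsilon|Wf|^2$. Since $W$ is almost surely invertible, a multiple of $\Pi$ satisfies (2) with $\gamma=\infty$. Theorem 1(iii) excludes this. □

## 8 Conclusion and limitations

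**What this means for the hierarchy.** On wide Gaussian networks, diagonal multipliers have a persistent price that sublinear blocks cannot reduce. With quadratic storage, closing a small fixed fraction $p$ of the stability gap takes blocks of $\Theta(p^{5/4}m)$ neurons. In the hierarchy this means $2^{\Theta(p^{5/4}m)}$ vertex LMIs, however the blocks are chosen.

**Limitations.** We take $m\to\infty$ with $\delta$ fixed and do not compute the constants, so the theorem does not predict the values measured at $m\le8$. The stability problem is exactly that of the $A=0$ cells of E1. Our gain uses identity input and output maps, whereas E1 uses two inputs and one output. We do not treat its cells with $A\ne0$. The proofs use orthogonal invariance and make no claim about trained weights. Whether Proposition 5 is sharp remains open.

## A Guide to the proofs

| result | proved in | uses |
|---|---|---|
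| Lemma 3 | App. B | F1 |
| Lemma 4 | App. C.1 | F3 |
| Theorem 1(iii) | App. C.2–C.3 | Lemmas 3(i), 4, 6; F1, F2, F4 |
| Theorem 1(i), (ii) | App. D | Lemmas 3(ii), 7; F1, F5 |

We use five published facts.

**F1 (Strong convergence; Schultz, 2005).** Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\mathbb C^2$. They are isometries with orthogonal ranges. Under the vacuum state $\tau$, the operators $s_j=\ell_j+\ell_j^*$ are free standard semicirculars. Put $W_\infty=(s_1-is_2)/\sqrt2$. For every noncommutative polynomial $p$, in probability,

$$\|p(W,W^\top)\|\to\|p(W_\infty,W_\infty^*)\|,\qquad \tfrac1m\operatorname{tr}p(W,W^\top)\to\tau\big(p(W_\infty,W_\infty^*)\big).$$

Polynomial approximation extends this to expressions containing continuous functions of self-adjoint polynomials. Inequalities between such expressions in the limit therefore hold for $W$ up to $o(1)I$. In particular, $\|W\|\le2.5$ whp. Since $\theta\mapsto D_\theta$ is then Lipschitz, the inequalities below transfer uniformly in $\theta$.

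**F2 (Rider & Sinclair, 2014).** Whp $W$ has a real eigenvalue, and the largest one tends to $1$ in probability.

**F3 (Gram–Schmidt walk; Harshaw et al., 2024, with design parameter $4/5$).** Given vectors $u_j$ with $|u_j|\le\varrho$, the walk produces mean-zero random signs $\xi_j$ with

$$\mathbb E\,\xi\xi^\top\preceq\tfrac54I,\qquad \mathbb E\Big(\sum_j\xi_ju_j\Big)\Big(\sum_j\xi_ju_j\Big)^{\!\top}\preceq5\varrho^2I.$$

**F4 (Concentration; Meckes, 2019, Ch. 5).** A function on $SO(m)$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its median by $t$ with Haar probability at most $Ce^{-cmt^2}$.

**F5 (Random sections; Figiel et al., 1977).** There is $c_0>0$ such that, for a fixed set $S$ and a uniformly random subspace $E\subset\mathbb R^m$ of dimension at most $c_0|S|$, with probability at least $1-Ce^{-c|S|}$ every $y\in E$ satisfies

$$|y_S|^2\ge\frac{|S|}{4m}|y|^2,\qquad\|y_S\|_1\ge\tfrac34\sqrt{|S|}\,|y_S|.$$

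To obtain this form, write $E$ as the range of a standard Gaussian matrix $G$. Uniformly over unit $u$, the Dvoretzky estimate puts $|Gu|$, $|G_Su|$ and $\|G_Su\|_1$ within $1\%$ of $\sqrt m$, $\sqrt{|S|}$ and $\sqrt{2/\pi}\,|S|$.

**Position of the reference.** Any storage certificate with a valid multiplier passes the vertex test. Conversely, suppose $(P,\gamma)$ passes that test. By convexity in $K$ it passes on all of $\mathfrak B$, and taking $x=0$ gives $P\preceq\gamma^2I$. For every $\gamma'>\gamma$,

$$\Pi(f,x)=|x|_P^2-|f|^2-\max_w\big\{|Wf+w|_P^2-\gamma'^2|w|^2\big\}$$

is then a valid quadratic form that satisfies (1) with gain $\gamma'$. For $\gamma=\infty$, set $w=0$ in place of the maximum. The static reference is the one-block level by definition.

## B Proof of Lemma 3

Put $\ell_\theta=\cos\theta\,\ell_1+\sin\theta\,\ell_2$. The limit of $D_\theta$ is $d_\theta=2-\ell_\theta-\ell_\theta^*$, and

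$$\ell_\theta^*\ell_\psi=\cos(\theta-\psi),\qquad d_\theta=(1-\ell_\theta)^*(1-\ell_\theta).\tag{3}$$

*(i) Separation.* Let $p_\theta=h(d_\theta)$. By (3), $\|(1-\ell_\theta)p_\theta\|\le\sqrt\kappa$. Multiply the identity

$$1-\cos(\theta-\psi)=(1-\ell_\theta)^*+\ell_\theta^*(1-\ell_\psi)$$

by $p_\theta$ on the left and $p_\psi$ on the right. This gives $\|p_\theta p_\psi\|\le\sqrt\kappa/\sin^2\frac{\theta-\psi}2$.

The operator $\sum_jp_{\theta_j}^2$ has the same norm as the operator matrix $(p_{\theta_i}p_{\theta_j})_{i,j}$. By the row-sum bound, this norm is at most

$$1+\sqrt\kappa\sum_{j=1}^{n-1}\frac1{\sin^2(\pi j/n)}=1+\sqrt\kappa\,\frac{n^2-1}3\le\frac43.$$

Apply F1.

*(ii) Covering.* For a unit vector $y$ put $y'=L^{-1}\sum_{j=0}^{L-1}\ell_\psi^jy$. Telescoping gives $|(1-\ell_\psi)y'|\le2/L$. Since $\chi(t)^2\le t/\kappa$ for $t\ge0$, we get $|\chi(d_\psi)y'|\le2\eta$.

For $j<L$ we have $|y-\ell_\theta^jy|\le L|(1-\ell_\theta)y|$. By (3),

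$$|\ell_\theta^jy-\ell_\psi^jy|^2=2-2\cos^j(\theta-\psi)\le j(\theta-\psi)^2\le\eta^2.$$

Hence $|y-y'|\le L|(1-\ell_\theta)y|+\eta$, and so $|\chi(d_\psi)y|\le L|(1-\ell_\theta)y|+3\eta$. Squaring gives $\chi(d_\psi)^2\preceq2L^2d_\theta+18\eta^2$. Apply F1. □

## C Proof of the bound for all blocks

### C.1 Proof of Lemma 4

Let $J=\operatorname{diag}(1,-1)$. For any $u\in\mathbb R^2$, each of $u\pm Ju$ has a zero entry. Put $T=\{j:\operatorname{tr}M_{jj}>m^{-1/4}\}$, so that $|T|\le\sqrt m$. Define the compact set

$$\mathcal N=\big\{N:\ 0\preceq N\preceq Z,\ \ N_{jj}=0\ (j\in T),\ \ N_{jj}=\tfrac12Z_{jj}\ (j\notin T)\big\}.$$

*Step 1 (balanced noise).* Let $y$ be a random vector with

$$\mathbb E\,y_jy_j^\top=\tfrac12Z_{jj}\quad(j\notin T),\qquad\mathbb E\max_{j\notin T}|y_j|^2\le C\log m.\tag{4}$$

For $j\notin T$, let $\hat y_j$ equal $Jy_j$ at neuron $j$ and zero elsewhere. Conditionally on $y$, apply F3 to the vectors $M^{1/2}\hat y_j$. Their squared norms are at most $m^{-1/4}\max_{j\notin T}|y_j|^2$.

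Put $z=\sum_{j\notin T}\xi_j\hat y_j$ and $N'=\mathbb E\,zz^\top$. Then $\mathbb E[z\mid y]=0$. Since $JZ_{jj}J=Z_{jj}$, the diagonal blocks of $N'$ are those required by $\mathcal N$. By F3 and (R1),

$$\|N'\|\le\tfrac54\cdot0.55=\tfrac{11}{16},\qquad\|M^{1/2}N'M^{1/2}\|\le Cm^{-1/4}\log m.$$

Now (R2) gives $\|N'^{1/2}Z^{-1}N'^{1/2}\|\le\frac{11}{12}+Cm^{-1/4}\log m\le1$. Thus $N'\preceq Z$, and $N'\in\mathcal N$. Independent Gaussian $y_j$ satisfy (4), so $\mathcal N$ is nonempty.

*Step 2 (an extremal choice).* Choose $N\in\mathcal N$ maximizing $\langle\Pi,N\rangle$, and put $Y=Z-N\succeq0$. Then $Y_T=Z_T$, and $Y_{jj}=\frac12Z_{jj}$ for $j\notin T$.

*Step 3 (a vector with second moment $Y$).* By (R1), there is a centered Gaussian vector $g$ on $T$ with covariance $Z_T-\frac12\bigoplus_{j\in T}Z_{jj}$. For $j\in T$ set $y_j=g_j\pm Jg_j$, with independent uniform signs. Then $y_T$ is complementary and has second moment $Z_T$.

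Extend it by $y_{T^c}=Y_{T^c,T}Z_T^{-1}y_T+g'$. Here $g'$ is an independent centered Gaussian whose covariance is the Schur complement of $Y_T$ in $Y$. Then $\mathbb E\,yy^\top=Y$.

Conditionally on the signs, $y_T$ is centered Gaussian with covariance at most $4.4I\preceq5Z_T$. Hence $y$ is conditionally centered Gaussian with covariance at most $5Y$. Its coordinates have bounded variance, so (4) holds.

*Step 4 (conclude).* Apply Step 1 to this $y$. The vector $y+z$ is complementary and has second moment $Y+N'$ with $N'\in\mathcal N$. Therefore

$$0\le\langle\Pi,Y+N'\rangle\le\langle\Pi,Y+N\rangle=\langle\Pi,Z\rangle.\qquad\square$$

### C.2 Blocks of a randomly rotated matrix

For a symmetric $2m\times2m$ matrix $Z$, let $\bar Z$ be the $2\times2$ matrix of normalized traces of its four $m\times m$ blocks. For a Haar matrix $O\in SO(m)$, put $Z^O=(I_2\otimes O)Z(I_2\otimes O)^\top$.

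**Lemma 6 (Compression).** *Let $Z\succeq0$ be deterministic, with $\|Z\|\le B$, $B\ge1$ and $\|\bar Z\|\le10$.*

*(i) For each nonempty $S$ and $0<t\le1$,*

$$\mathbb P\big(\|Z^O_S-\bar Z\otimes I\|>t\big)\le\exp\big(C|S|-ct^2m/B\big).$$

*(ii) There is an absolute $c_1>0$ such that, if $\|\bar Z-I\|\le0.05$ and $\delta B\le c_1$, then whp every $Z_S^O$ with $|S|\le\delta m$ has at most $CB^2$ eigenvalues below $0.8$.*

*Proof. (i).* We may assume $|S|<m$. Let $G$ be $m\times|S|$ with independent $N(0,1/m)$ entries, and let $\tilde Z=(I_2\otimes G)^\top Z(I_2\otimes G)$. Take a unit vector $(u_1,u_2)$, and let $\Gamma$ be the Gram matrix of $u_1,u_2$. The value of $\tilde Z$ at this vector is distributed as a standard Gaussian quadratic form with matrix

$$m^{-1}(\Gamma^{1/2}\otimes I)Z(\Gamma^{1/2}\otimes I)\succeq0.$$

This matrix has norm at most $B/m$. Its trace is $\operatorname{tr}(\Gamma\bar Z)\le10$, which is the value of $\bar Z\otimes I$ at $(u_1,u_2)$. Its squared Frobenius norm is therefore at most $10B/m$.

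Bernstein's inequality and a $\frac14$-net of size $9^{2|S|}$ give the stated tail for $\|\tilde Z-\bar Z\otimes I\|$. The case $Z=I$ gives it for $\|G^\top G-I\|$. Finally, $G(G^\top G)^{-1/2}$ is a uniform orthonormal frame. Substituting this frame for $G$ changes the error by at most an absolute factor when $t$ is small, which proves (i) after adjusting $c$.

*(ii).* Let $\Phi_S(O)$ be the Frobenius distance from $Z_S^O$ to $\{Y:Y\succeq0.9I\}$. It is $3B$-Lipschitz. By (i) with $t=0.05$, its median is zero for small $c_1$ and large $m$. By F4 and a union bound over at most $2^m$ sets, whp $\Phi_S\le CB$ for all $|S|\le\delta m$. Each eigenvalue below $0.8$ contributes at least $0.01$ to $\Phi_S^2$. □

### C.3 Proof of Theorem 1(iii)

*Step 1 (the case $\lambda<1$).* By F2, whp $Wf=\rho f$ for some real $f\ne0$ and $\rho>\lambda$. Choose $\zeta$ with $\rho+\zeta>1/\mu$, taking $\zeta=0$ if $\gamma=\infty$ and $0<\zeta<1/\gamma$ otherwise. Put $w=\zeta f$ and $x=Wf+w$.

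Then $f=x/(\rho+\zeta)$ has an admissible slope, the storage terms cancel, and the remaining term $|f|^2-\gamma^2|w|^2$ is positive. This contradicts (1) and (2).

By enlarging $C$ in the theorem, we may now assume that $\delta\le\delta_0$ for a small absolute constant $\delta_0$.

*Step 2 (the witness).* Let $\kappa=C_1\delta^a$, with $C_1$ fixed in Step 3 and $\delta_0$ so small that $\kappa\le1$. Take $n=\lfloor\kappa^{-1/4}\rfloor$ for storage certificates and $n=1$ for static ones, and let $\theta_j=2\pi j/n$.

Let $h$ equal $1$ below $\kappa/2$, vanish above $\kappa$, and be affine in between. Put

$$p=\int h^2d\nu\ge c\kappa^{3/2},\qquad g=\frac{h^2+\kappa p}{(1+\kappa)p},\qquad\bar t=\int t\,g(t)\,d\nu(t).$$

Then $\int g\,d\nu=1$, $g\ge\kappa/2$ and $\bar t\le3\kappa$. Define

$$\lambda_0=\sqrt2-\frac{\bar t}{\sqrt2},\qquad\sigma^2=\frac12+\frac12\int(t-\bar t)^2g\,d\nu\in\big[\tfrac12,\tfrac52\big],\qquad A_j=\frac{e^{i\theta_j}W-\lambda_0I}\sigma,$$

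$$Z=\frac1n\sum_{j=0}^{n-1}\begin{bmatrix}I\\A_j\end{bmatrix}g(D_{\theta_j})\begin{bmatrix}I\\A_j\end{bmatrix}^*.\tag{5}$$

Complex conjugation permutes the summands, so $Z$ is real. We regard it as a second-moment matrix in variables $(f,v)$. Since $\lambda_0\ge\sqrt2-3C_1\delta^a$, it suffices to exclude certificates when $\lambda<\lambda_0$.

*Step 3 (traces and norm).* In the limit,

$$e^{i\theta}W_\infty-\lambda_0=\frac{\bar t-d_\theta+is'}{\sqrt2},\qquad s'=\sin\theta\,s_1-\cos\theta\,s_2,$$

where $s'$ is a standard semicircular free from $d_\theta$. The choices of $\bar t$ and $\sigma$ therefore give $\bar Z\to I_2$.

By Lemma 3(i), whp $\|Z_{ff}\|\le2/(np)+\kappa\le C\kappa^{-1/a}$. Also $Z_{vv}\preceq2\sigma^{-2}(WZ_{ff}W^\top+\lambda_0^2Z_{ff})$. Hence whp $\|Z\|\le B:=C\kappa^{-1/a}$. Choose $C_1$ so that $\delta B\le c_1$.

*Step 4 (all blocks).* Replacing $W$ by $OWO^\top$ replaces $Z$ by $Z^O$. So $Z$ has the law of $Z^O$ with $O$ independent, and Lemma 6 applies conditionally on $Z$. Whp the following hold.

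(a) $\|Z_T-I\|=o(1)$ uniformly over $|T|\le\sqrt m$. This is Lemma 6(i) with $t=m^{-1/5}$ and a union bound.

(b) Every $Z_S$ with $|S|\le\delta m$ has at most $CB^2$ eigenvalues below $0.8$, by Lemma 6(ii).

(c) Every such $Z_S$ satisfies $Z_S\succeq\frac\kappa{20}I$.

To prove (c), note that $Z\succeq\frac\kappa2Z^0$, where $Z^0$ is (5) with $g$ replaced by $1$. Whp $\|Z^0\|\le C$, and

$$\bar Z^0\to\begin{bmatrix}1&-\lambda_0/\sigma\\-\lambda_0/\sigma&(1+\lambda_0^2)/\sigma^2\end{bmatrix}.$$

Since $\lambda_0^2\le2$, this matrix has eigenvalues in $[1/6,7]$. Apply Lemma 6(i) with $t=0.05$ and take a union bound over at most $(e/\delta)^{\delta m}$ sets. For small enough $\delta_0$, this gives $Z_S^0\succeq I/10$ for all $|S|\le\delta m$.

*Step 5 (correct the diagonal).* Let $\beta=2\max_j|(Z_{jj})_{12}|$, which is $o(1)$ by (a). Let $Z'$ be the second-moment matrix in the variables $(f,\tilde v)$, where $\tilde v=v+\beta f$. Its entries $r_j=(Z'_{jj})_{12}$ are nonnegative and uniformly $o(1)$. Put

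$$Z''=Z'-\bigoplus_jr_j\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

Then $\|Z''-Z\|=o(1)$, and every $Z''_{jj}$ is diagonal.

Fix $|S|\le\delta m$. By (a), $Z''_S$ satisfies (R1). By (b) and (c), it has at most $CB^2$ eigenvalues below $3/4$, and none below $\kappa/40$. So (R2) holds with $\operatorname{tr}M\le CB^2/\kappa\le m^{1/4}$.

Lemma 4 applies to $Z_S''$, and the subtracted terms are second moments of vectors with $f=\tilde v$. Consequently $\langle\Pi,Z'_S\rangle\ge0$ for every form $\Pi$ that is nonnegative on $\{f_j\tilde v_j\ge0\text{ for all }j\in S\}$.

*Step 6 (contradict the certificate).* Let $\lambda<\lambda_0$. Choose $\zeta$ as in Step 1, now with $\lambda_0+\zeta>1/\mu$, and set $x=\sigma v+(\lambda_0+\zeta)f$. Then

$$x-f/\mu=\sigma\tilde v+(\lambda_0+\zeta-1/\mu-\sigma\beta)f,$$

and whp the last coefficient is positive. Thus $f_j\tilde v_j\ge0$ implies $f_j(x_j-f_j/\mu)\ge0$. By Step 5, every $\Pi\in\Pi_{\delta m}$, written in the variables $(f,v)$, satisfies $\langle\Pi,Z\rangle\ge0$.

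Extend (1) to complex vectors as a Hermitian form. Evaluate it at each column $f$ of each matrix $n^{-1/2}g(D_{\theta_j})^{1/2}$, with

$$v=A_jf,\qquad x=e^{i\theta_j}Wf+\zeta f,\qquad w=\zeta e^{-i\theta_j}f.$$

Since $Wf+w=e^{-i\theta_j}x$, the storage terms cancel. Summing gives

$$(1-\gamma^2\zeta^2)\operatorname{tr}Z_{ff}+\langle\Pi,Z\rangle\le0,$$

where $\gamma\zeta$ is read as $0$ if $\gamma=\infty$. The left side is positive, a contradiction. In the static case only $\theta_0=0$ occurs, so $x=Wf+w$ and the same sum contradicts (2). □

## D Proof that fixed blocks attain the rate

For matrices $F,X$, write $\Pi(F,X)$ for the sum of $\Pi$ over corresponding columns.

**Lemma 7 (Dual witness).** *If a convex cone of valid multipliers gives no strict certificate, there are real matrices $F,X,\Omega$ with $m$ rows and an orthogonal matrix $Q$ such that*

$$\|F\|_F=1,\qquad X=WFQ+\Omega,\qquad\|\Omega\|_F\le1/\gamma,$$

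*and $\Pi(F,X)\ge0$ for every $\Pi$ in the cone. In the static case, $Q=I$.*

*Proof.* Consider the forms (1) with $P$ any symmetric matrix and with any nonnegative coefficient on $|f|^2-\gamma^2|w|^2$. They form a convex cone. Suppose one is negative definite. We can make that coefficient positive and rescale it to one. Setting $f=w=0$ gives $|x|_P^2>\Pi(0,x)\ge0$ for $x\ne0$, so this would be a strict certificate.

Separation from the negative definite forms therefore gives a nonzero positive semidefinite matrix that pairs nonnegatively with the whole cone. Factor it with row blocks $X,F,\Omega_0$. Then $\Pi(F,X)\ge0$ and $\|\Omega_0\|_F\le\|F\|_F/\gamma$.

Because $P$ is arbitrary, $XX^\top=(WF+\Omega_0)(WF+\Omega_0)^\top$. Hence $X=(WF+\Omega_0)Q$ for an orthogonal $Q$. Put $\Omega=\Omega_0Q$. If $F=0$, all three matrices vanish, so we may normalize $\|F\|_F=1$. The static case is the same argument without $P$. □

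### D.1 The energy inequality and Theorem 1(i)

Take a witness for a cone containing $\Pi_{\rm diag}$, and put

$$V=X-F/\mu,\qquad R=\Omega-F/\gamma,\qquad\text{so that}\qquad V=WFQ-\lambda F+R.\tag{6}$$

The identity multiplier gives $\langle F,V\rangle\ge0$. The bound on $\Omega$ gives $\|R\|_F^2\le-(2/\gamma)\langle F,R\rangle$, and $R=0$ if $\gamma=\infty$. Since $\gamma\ge1$, in all cases $\langle F,R\rangle\le-\frac12\|R\|_F^2$.

Write $Q=U\operatorname{diag}(e^{i\theta_k})U^*$ with $U$ unitary. Let $f_k$ be the columns of $FU$, and put $\mathcal E=\sum_kf_k^*D_{\theta_k}f_k$. Then $\langle F,WFQ\rangle=\sqrt2-\mathcal E/\sqrt2$. Pairing (6) with $F$ gives

$$\langle F,V\rangle+\frac{\mathcal E}{\sqrt2}+\frac12\|R\|_F^2\le\sqrt2-\lambda.\tag{7}$$

By F1, $\mathcal E\ge-o(1)$ uniformly over witnesses. So whp there is no witness when $\lambda>\sqrt2$, which proves (i). □

### D.2 Proof of Theorem 1(ii)

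Let $\eta\le0.1$ be a small absolute constant, fixed in Step 5. Let $\varepsilon=c\delta^a\le\eta^2$, with $c$ fixed in Step 2 as a function of $\eta$.

A multiplier in $\Pi(\mathcal P)$ remains admissible when $\mu$ decreases. We may therefore increase $\mu$ until $\lambda=\sqrt2-\varepsilon$. Then $1.2\le\lambda\le1.5$ and $1.2\le1/\mu\le2.5$.

Suppose a witness exists. All the events used below depend only on $W$, not on the witness. Whp $\mathcal E\ge-\varepsilon$, so (6) and (7) give

$$\langle F,V\rangle\le2\varepsilon,\qquad\mathcal E\le2\varepsilon,\qquad\|R\|_F\le2\eta,\qquad\|V\|_F\le5.\tag{8}$$

*Step 1 (a small subspace).* Let $L=\lfloor\eta/\sqrt\varepsilon\rfloor$ and $\kappa=(\eta L)^{-2}\le4\varepsilon/\eta^4$. For storage certificates, choose an $\eta/\sqrt L$-net of angles $\psi$ with at most $C\varepsilon^{-1/4}/\eta$ points. For static certificates use only $\psi=0$.

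Let $E_0$ be the span of the real and imaginary parts of all eigenvectors of these $D_\psi$ with eigenvalue at most $2\kappa$. Put $E=E_0+WE_0$. Since $\nu([0,2\kappa])\le C\kappa^{3/2}$, whp

$$\dim E\le C_\eta\,\varepsilon^{1/a}m,$$

where $C_\eta$ depends only on $\eta$.

The distance from $f_k$ to the complexification of $E_0$ is at most $|\chi(D_\psi)f_k|$, where $\psi$ is the net point nearest $\theta_k$. By Lemma 3(ii), the squared distances sum to at most $2L^2\mathcal E+19\eta^2\le25\eta^2$. The same sum is obtained for the columns of $F$, because $U$ is unitary.

Let $F',V'$ be the columnwise projections of $F,V$ onto $E$. Using (6) and $\|W\|+\lambda\le4$,

$$\|F-F'\|_F\le5\eta,\qquad\|V-V'\|_F\le22\eta.\tag{9}$$

*Step 2 (the subspace is spread over every block).* Replacing $W$ by $OWO^\top$ replaces $E$ by $OE$. Conditionally on its dimension, $E$ is therefore uniformly distributed. Choose $c$ so that $C_\eta\varepsilon^{1/a}\le c_0\delta$. Then whp F5 holds for each of the at most $1/\delta$ blocks $S\in\mathcal P$.

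Let $E_S=\{y_S:y\in E\}$. If $y\in E_S$ and $T\subset S$ has $|T|\le|S|/2$, then

$$\tfrac34\sqrt{|S|}\,|y|\le\|y\|_1\le\sqrt{|S|/2}\,|y|+\sqrt{|S|}\,|y_{S\setminus T}|.$$

Thus $|y_{S\setminus T}|\ge|y|/25$, so the smallest angle between $E_S$ and $\mathbb R^T$ has sine at least $1/25$. Writing $d_S$ for the distance to $E_S$, we obtain

$$|u|\le25\,d_S(u)\quad\text{for every }u\in\mathbb R^S\text{ supported on at most half of }S.\tag{10}$$

*Step 3 (the blocks make the cross moment small).* On a block $S$ write $v=x-f/\mu$. For any matrix $\Lambda$ with $\|\Lambda\|\le1$, consider

$$\Pi_S=\eta\big(|f|^2+|v|^2\big)+\frac{160}\eta\big(d_S(f)^2+d_S(v)^2\big)+\frac{500}\eta f^\top v-f^\top\Lambda v.$$

At a vertex, $f$ and $v$ have disjoint supports. So $f^\top v=0$, and (10) applies to one of them, say $f$. Then

$$|f||v|\le25\,d_S(f)|v|\le\eta|v|^2+\frac{160}\eta d_S(f)^2,$$

and hence $\Pi_S\ge0$.

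The part of $\Pi_S$ that is quadratic in $f$ is found by setting $v=-f/\mu$. Since $\mu+1/\mu\le2.9$, it is at most $(161\cdot2.9+1-500)|f|^2/(\eta\mu)\le0$. Therefore $\Pi_S\in\Pi(\mathcal P)$.

Apply $\Pi_S(F,X)\ge0$, maximize over $\Lambda$, and sum over the blocks. By (8) and (9),

$$\sum_{S\in\mathcal P}\|F_SV_S^\top\|_*\le26\eta+\frac{160}\eta(25+484)\eta^2+\frac{1000\,\varepsilon}\eta\le C\eta.$$

By (9) and Cauchy–Schwarz, the same bound holds for $F',V'$ with a larger $C$.

The row and column spaces of $F'V'^\top$ lie in $E$. The first inequality of F5 therefore gives $\|F'_SV_S'^\top\|_*\ge\frac{|S|}{4m}\|F'V'^\top\|_*$. Summing over $S$ shows that $\|F'V'^\top\|_*\le C\eta$. Using (8) and (9) once more,

$$\|F(V-R)^\top\|_*\le C\eta,\tag{11}$$

with $C$ independent of $\eta$ and $\delta$.

*Step 4 (linear stability makes it large).* Write $W_\infty=\ell_++\ell_-^*$, where $\ell_\pm=(\ell_1\mp i\ell_2)/\sqrt2$ are isometries with $\ell_-^*\ell_+=0$. Then $W_\infty^k=\sum_{j=0}^k\ell_+^j(\ell_-^*)^{k-j}$ has norm at most $k+1$. Since $51<1.1^{50}$, F1 and submultiplicativity give, whp, $\|W^k\|\le C\cdot1.1^k$ for all $k$.

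As $\lambda\ge1.2$, the matrix $P_0=\sum_{k\ge0}\lambda^{-2k}(W^k)^\top W^k$ has norm at most an absolute constant $C_0$. It satisfies $W^\top P_0W=\lambda^2(P_0-I)$. Take the squared $P_0$-norm of both sides of $WFQ=\lambda F+(V-R)$:

$$\lambda^2\operatorname{tr}(F^\top P_0F)-\lambda^2\ \ge\ \lambda^2\operatorname{tr}(F^\top P_0F)+2\lambda\operatorname{tr}\big(P_0F(V-R)^\top\big).$$

It follows that

$$\|F(V-R)^\top\|_*\ge\frac\lambda{2C_0}\ge\frac1{2C_0}.\tag{12}$$

*Step 5 (conclude).* For a sufficiently small absolute $\eta$, inequalities (11) and (12) are incompatible. Whp no witness exists, and Lemma 7 gives a strict certificate in $\Pi(\mathcal P)$. □
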